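# No Clairvoyance Needed: Asymptotically Optimal Surplus Against FTRL in Unknown Generic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer who knows a zero-sum game and the update rule of a Follow-the-Regularized-Leader (FTRL) opponent can earn a surplus above the game value on the scale of the opponent's regret. We show that, to first order, this knowledge is unnecessary.

Fix a generic $n\times m$ game and a full-feedback FTRL learner with constant step size $\eta=T^{-\beta}$, $0<\beta<1$, whose regularizer is separable and satisfies a mild curvature condition. We construct one strategy, depending only on $n,m,T$, that observes noisy payoffs and the learner's sampled actions. As $T\to\infty$, it earns in expectation a $1-o(1)$ fraction of the *optimal* clairvoyant surplus. This proves the game-by-game form of a conjecture of Su and Vlatakis-Gkaragkounis, without the knowledge of the regularizer and step size that the conjecture allows.

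If the optimizer knows the update rule but sees only his own binary payoffs, the answer depends on the regularizer. In the Tsallis family $q\in(0,2]$, the full surplus is attainable in all generic games with $m$ learner actions if and only if $q\notin\{1+1/d:1\le d\le m-2,\ d\in\mathbb N\}$. Thus Hedge gives the game away, whereas Euclidean FTRL with $m\ge3$ can withhold a constant fraction of the surplus. The results are asymptotic, and we make no claim of computational efficiency.

## 1 Introduction

A learning algorithm is predictable, and an opponent who anticipates it can profit [BMSW18, DSS19]. In a zero-sum game this profit is at most the learner's regret, but it can be of that order. Assos, Dagan and Daskalakis [ADD24] showed this for Hedge, and Su and Vlatakis-Gkaragkounis [SV26a] extended it to separable FTRL. Against step size $\eta$, a fixed max-min strategy collects order $1/\eta$ while the learner discards bad actions. An alternating strategy collects order $\eta T$ from her delayed reactions.

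**The role of clairvoyance.** These strategies are computed from the exact payoff matrix, and [SV26a] attributes the surplus to the optimizer's informational advantage. That paper closes by asking how much survives without it. It conjectures that knowing only the learner's algorithm suffices to recover a $1-o(1)$ fraction of the optimal surplus in most games, and it identifies extraction without the matrix as the eventual goal of its program. It also asks what happens when the algorithm is uncertain. We treat both uncertainties together:

> *Can an optimizer who knows neither the game nor the learner's parameters earn as much surplus as one who knows everything?*

**Why estimating and then committing falls short.** Take $\eta=T^{-1/2}$, so that the whole surplus is of order $\sqrt T$. Even $T$ free samples would leave an error of order $T^{-1/2}$ in the matrix. Over $T$ rounds, such an error can displace the learner by a constant and cost as much as the surplus itself. Samples are not free either, since each use of a row outside the equilibrium support has a constant cost. Finally, no description of optimal clairvoyant play in general games is available to imitate.

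### 1.1 Our Contributions

Throughout, the game is fixed and $T\to\infty$. The learner runs full-feedback, constant-step FTRL satisfying Assumption 1.

**1. Full extraction without prior knowledge.** One strategy, which observes noisy payoffs and the learner's sampled actions, earns a $1-o(1)$ fraction of the clairvoyant optimum in every generic game. It is told neither the matrix, the regularizer, nor the step size (Theorem 4.1). The main tool is a feedback rule that reproduces the gain of an arbitrary near-optimal trajectory from a matrix estimate of accuracy only $1/\log T$.

**2. Full extraction from payoffs alone.** Suppose that the regularizer and step size are known, and that the regularizer satisfies a condition on its higher derivatives at the uniform distribution. Then the same guarantee holds without observing any action of the learner (Theorem 4.2). Hedge satisfies the condition.

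**3. Learners that hide the game.** For the Euclidean regularizer with $m\ge3$, there are two generic games such that every optimizer who sees only binary payoffs loses a constant fraction of the surplus in one of them (Theorem 4.3). Together with Result 2, the same argument classifies the Tsallis family $q\in(0,2]$ completely (Corollary 4.4).

Related work is discussed in Appendix B. Complete proofs are in Appendices C–F.

## 2 Preliminaries

The optimizer's payoff matrix is $A\in[-1,1]^{n\times m}$, with $m\ge2$, rows $a_1,\dots,a_n$ and value $V$. We write $\Delta(U)$ for the distributions supported in $U$, and $\operatorname{br}(x)=\arg\min_j(A^\top x)_j$. The norm $\|\cdot\|$ is the largest absolute entry.

**▶ The Learner.** Let $h(y)=\sum_j\theta(y_j)$, and let $h^*$ be its conjugate over the simplex $\Delta^m$. Starting from the score $z_0=0$, the learner plays
$$y_t=Q(z_t):=\arg\max_{y\in\Delta^m}\{\langle z_t,y\rangle-h(y)\},\qquad z_{t+1}=z_t-\eta A^\top x_t .$$

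**Assumption 1.** The kernel $\theta$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $\theta''>0$. The function $w=1/\theta''$ has a finite limit at $0$. The step size satisfies $T^{-1+\alpha}\le\eta\le T^{-\alpha}$ for some fixed $\alpha>0$.

This covers the Tsallis kernels $\theta_q(u)=(u^q-u)/(q-1)$ for $q\in(0,2]$. The case $q=1$ means $u\log u$ (Hedge), and $q=2$ is Euclidean.

Put $L=\max_{[0,1]} w$ and $H=\max h-\min h$. Let $\phi$ be the inverse of $\theta'$, extended by $0$ to the left of $\theta'(0^+)$ and with slope $w(1)$ to the right of $\theta'(1)$. It is $L$-Lipschitz, and strictly increasing where positive. The KKT conditions give
$$Q(z)_j=\phi(z_j+\lambda(z)),$$
where $\lambda(z)$ is the unique scalar for which these numbers sum to one. Let $\lambda_0=\lambda(0)=\theta'(1/m)$.

**▶ The Optimizer.** His *surplus* and the *clairvoyant optimum* are
$$S=\sum_{t=0}^{T-1}(x_t^\top Ay_t-V),\qquad S^\star=\max_{x_0,\dots,x_{T-1}\in\Delta^n}S .$$
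The learner's update is deterministic, so $S\le S^\star$ for every strategy. Max-min play shows that $S^\star\ge0$.

**Feedback Models.** In round $t$, actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. The optimizer then receives a fresh random payoff $r_t\in\{-1,1\}$ with mean $A_{i_tj_t}$.

- Under *action feedback* he observes $(i_t,j_t,r_t)$.
- Under *payoff feedback* he observes $(i_t,r_t)$.

He never observes $y_t$. Our positive results extend to any payoff noise with values in $[-1,1]$, by randomized rounding.

**The Games.** A game is *nondegenerate* if no mixed strategy of either player has more pure best responses than the size of its support [vS02]. Such a game has a unique equilibrium $(x^\star,y^\star)$, whose supports $I$ and $K$ have a common size $k$ (Appendix C).

We call a game *generic* if it is nondegenerate, $y^\star$ is not the uniform distribution on all $m$ actions, and the first row has distinct entries. Lebesgue-almost every matrix is generic.

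## 3 Our Toolbox

Fix a nondegenerate game. Constants $c,C>0$ may depend on $A$ and $\theta$, and may change from line to line. The proofs for this section are in Appendix C.

### 3.1 Where the Surplus Comes From

Define the Fenchel coupling [MS16], the one-step Bregman divergence, and the *discretization gap*:
$$F(z)=h(y^\star)+h^*(z)-\langle y^\star,z\rangle,$$
$$D_t=h^*(z_{t+1})-h^*(z_t)-\langle y_t,z_{t+1}-z_t\rangle,\qquad G=\frac1\eta\sum_tD_t .$$
All three are nonnegative. Moreover, $F_0:=F(0)=h(y^\star)-\min h$ is positive unless $y^\star$ is uniform. The learner's sensitivity to row $i$ is
$$\sigma_i(y)=\min_{\mu\in\mathbb R}\sum_{j:\,y_j>0}w(y_j)(A_{ij}-\mu)^2\in[0,mL].$$
The first lemma restates the reward decomposition and the variance identity of [SV26a].

**Lemma 3.1.** *For every sequence of plays,*
$$S=\frac{F_0-F(z_T)}{\eta}+G-\sum_t\big(V-x_t^\top Ay^\star\big).\tag{1}$$
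*For every $z$ and almost every $s$, we have $\frac{d}{ds}\langle a_i,Q(z+sa_i)\rangle=\sigma_i(Q(z+sa_i))$. Consequently,*
$$D_t\le\sum_ix_{t,i}\int_0^\eta(\eta-s)\,\sigma_i\big(Q(z_t-sa_i)\big)\,ds,\tag{2}$$
*with equality when $x_t$ is pure.*

So the optimizer has three tasks. He should stay on the rows in $I$, finish with $F(z_T)$ small, and make $G$ as large as possible. The last task depends on the whole trajectory.

### 3.2 The Learner's Response

**Lemma 3.2.** *Let $z,z'\in\mathbb R^m$ and $R,s>0$.*

- *(a) $\|Q(z)-Q(z')\|\le2L\|z-z'\|$.*
- *(b) The coordinates of $z$ that lie at least $R$ below its maximum have total mass at most $H/R$ under $Q(z)$. If $z,z'$ have the same maximum and differ only in coordinates that lie at least $R$ below it in both, then $\|Q(z)-Q(z')\|_1\le3H/R$.*
- *(c) If $Q(z)_j-Q(z')_j\ge s$ and $Q(z)_l-Q(z')_l\le-s$, then $(z-z')_j-(z-z')_l\ge2s/L$.*

For the Euclidean kernel, $\sigma_i$ jumps when an action leaves the support. A small tracking error could therefore lose much of $G$. Shrinking the scores slightly removes this danger.

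**Lemma 3.3 (Shrinking).** *There are $c_0>0$ and a function $\omega$, with $\omega(\gamma)\to0$ as $\gamma\to0$, such that the following holds for all small $\gamma>0$. If $\|z'-z\|\le c_0\gamma$, and $y\in\Delta^m$ satisfies $\|y-Q((1-\gamma)z)\|\le c_0\gamma$, then*
$$\sigma_i(y)\ge\sigma_i(Q(z'))-\omega(\gamma)\qquad\text{for all }i.$$

### 3.3 Ties Can Be Controlled and Observed

Call a set $J$ of columns *tied* if $J\subseteq\operatorname{br}(x)$ for some $x\in\Delta(I)$. A tied set has at most $k$ elements, and $K$ is tied.

**Lemma 3.4.** *There are $\rho,C>0$ with the following properties.*

- *(a) For $x\in\Delta(I)$, the set $\{j:(A^\top x)_j\le\min_l(A^\top x)_l+\rho\}$ is tied.*
- *(b) Let $J$ be tied and $\|B-A\|\le\rho$. For each $g\in\mathbb R^J$ there is $v\in\mathbb R_+^I$ with $(B^\top v)_J\in g+\mathbb R\mathbf 1$ and $\|v\|_1\le C\|g\|$. Also, $\|y-y'\|_1\le C\|(B(y-y'))_I\|$ for all $y,y'\in\Delta(J)$.*
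- *(c) We have $(Ay^\star)_i\le V-\rho$ for $i\notin I$, and $(A^\top x^\star)_j\ge V+\rho$ for $j\notin K$. For all mixed strategies $x,y$,*
$$V-\min_j(A^\top x)_j\ge\rho\|x-x^\star\|_1,\qquad\max_{i\in I}(Ay)_i-V\ge\rho\|y-y^\star\|_1 .$$

**Lemma 3.5 (Pure saddle points).** *If $I=\{i\}$ and $\eta$ is small enough, then every sequence of plays satisfies*
$$S\le F_0/\eta+2-\frac\rho2\sum_t(1-x_{t,i}).$$

## 4 Main Results

### 4.1 Extraction Without Prior Knowledge

**Theorem 4.1.** *There is an action-feedback strategy, depending only on $(n,m,T)$, with the following property. Fix any nondegenerate game and any learner satisfying Assumption 1. For all large $T$, with probability at least $1-T^{-2}$,*
$$S\ge S^\star-o\big(1/\eta+\eta T\big).$$
*If $y^\star$ is not uniform, or if $\eta=\Omega(T^{-1/2})$, then with the same probability*
$$S\ge(1-o(1))\,S^\star .$$
*Both bounds also hold in expectation.*

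At the standard tuning $\eta=\Theta(T^{-1/2})$, the optimizer therefore comes within $o(\sqrt T)$ of the clairvoyant optimum in every nondegenerate game.

*Remark.* The conjecture in [SV26a] is written with an infimum over matrices, which the zero matrix makes equal to $0$. We therefore read it game by game: one strategy should approach the optimum of the game actually being played. Theorem 4.1 gives this for almost every game under any prior with a density.

**Proof Sketch.** The full proof is in Appendix D.

**Step 1: Calibration.** The optimizer estimates $A$ to accuracy $1/\log T$ before the learner has moved appreciably. This identifies $I$. Using only rows in $I$, which cost nothing in (1), he then measures the learner's time scale and tabulates her choice map.

**Step 2: An optimistic plan.** He considers all matrices near his estimate and all trajectories whose average is nearly max-min. He selects a pair with nearly the largest predicted discretization gap $W$. The clairvoyant optimum is a candidate, so $S^\star\le F_0/\eta+W+o(\eta T)$.

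**Step 3: Tracking.** The true scores drift away from the plan, and errors in actions of negligible probability are invisible. Whenever a discrepancy does become visible, Lemma 3.2(c) identifies two actions whose score errors are ordered. The optimizer pauses the plan and moves these two errors toward each other. This lowers the sum of pairwise error differences over the nearly tied actions by a fixed amount, *however large their hidden errors are*. Hence corrections take only $o(T)$ rounds, and $G\ge W-o(\eta T)$.

**Step 4: Landing.** In the last $o(T)$ rounds he best-responds within $I$ to his recent payoffs. This drives $F(z_T)$ to zero.

**Step 5: Summation.** Identity (1) gives $S\ge F_0/\eta+W-o(1/\eta+\eta T)$, which matches Step 2.

### 4.2 Extraction From Payoffs Alone

Only Step 1 looks at the learner's actions. For many regularizers, her first small movements already reveal the entire matrix through the payoffs.

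**Theorem 4.2.** *Let the learner satisfy Assumption 1. Suppose that $\phi$ is $C^m$ near $\lambda_0$ and that $\phi^{(r)}(\lambda_0)\ne0$ for $r=1,\dots,m-1$. Then a payoff-feedback strategy depending only on $(n,m,T,\theta,\eta)$ satisfies the conclusions of Theorem 4.1 in every nondegenerate game whose first row has distinct entries.*

### 4.3 The Price of Unobserved Actions

**Theorem 4.3.** *Let $m\ge3$ and let the learner satisfy Assumption 1. Suppose that $\phi$ agrees near $\lambda_0$ with a polynomial of degree at most $m-2$. Then there are two generic $2\times m$ games and $c>0$ such that, for all large $T$, every payoff-feedback strategy has*
$$\mathbb E S\le(1-c)S^\star$$
*in one of the two games. The strategy may know $\theta$, $\eta$ and both candidate matrices.*

**Corollary 4.4.** *Fix $m\ge2$, $q\in(0,2]$, and a known step size as in Assumption 1. Against the kernel $\theta_q$, payoff feedback suffices for $\mathbb ES\ge(1-o(1))S^\star$ in all generic games with $m$ columns if and only if*
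$$q\notin\{1+1/d:\ d\in\mathbb N,\ 1\le d\le m-2\}.$$

*Proof.* For $q=1$ we have $\phi(u)=e^{u-1}$ near $\lambda_0$, and Theorem 4.2 applies. Otherwise $\phi(u)=\big((1+(q-1)u)/q\big)^{1/(q-1)}$ near $\lambda_0$, with a positive base. If the exponent lies in $\{1,\dots,m-2\}$, apply Theorem 4.3. If it does not, the first $m-1$ derivatives are nonzero and Theorem 4.2 applies. ∎

This division differs from the steep/non-steep dichotomy of [SV26a], which concerns the boundary of the simplex. For example, with $m=4$ both $q=3/2$ and $q=7/4$ are non-steep, but only the first can hide the game.

**Epilogue.** In generic games, the surplus of FTRL does not require an informational advantage. The learner receives exact payoff vectors, yet an optimizer who sees one noisy entry per round takes essentially all that can be taken. It remains open whether the same holds for degenerate games, decaying step sizes, or learners who themselves use bandit feedback.

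## References

- [ADD24] A. Assos, Y. Dagan, C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889.
- [ADR25] A. Assos, Y. Dagan, N. Rajaraman. Computational intractability of strategizing against online learners. arXiv:2503.04202.
- [BMSW18] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC 2018.
- [BSV23] W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496.
- [DSS19] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS 2019.
- [GM23] X. Guo, Y. Mu. The optimal strategy against Hedge algorithm in repeated games. arXiv:2312.09472.
- [ILM+26] S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348.
- [JOA10] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
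- [MS16] P. Mertikopoulos, W. H. Sandholm. Learning in games via reinforcement and regularization. Mathematics of Operations Research, 2016.
- [OLO21] B. O'Donoghue, T. Lattimore, I. Osband. Matrix games with bandit feedback. UAI 2021.
- [SV26a] Y. Su, E.-V. Vlatakis-Gkaragkounis. No coin left behind: maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129.
- [SV26b] Y. Su, E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: pure when it is easy, hard even when mixed. arXiv:2610.36261.
- [SV26c] Y. Su, E.-V. Vlatakis-Gkaragkounis. Noise shapes the surplus: strategic play against no-regret learners. arXiv:2610.36621.
- [vS02] B. von Stengel. Computing equilibria for two-person games. Handbook of Game Theory, vol. 3, 2002.
- [ZDD26] H. Zhang, S. Du, R. Dong. A controllability perspective on steering Follow-the-Regularized-Leader learners in games. arXiv:2603.27081.
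- [Zha26] Yuheng Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.
- [ZMM25] Yizhou Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770.

## A Limitations

The horizon is known and the game is fixed as $T\to\infty$. The $o(1)$ terms supplied by our proof decay very slowly, and they are not uniform over games or kernels. The planning step optimizes over whole trajectories, and we give no bound on its running time. Theorem 4.3 uses binary payoffs, so that a single observation does not disclose a matrix entry.

## B Related Work

**Known games.** Guo and Mu [GM23] determine optimal play against Hedge in $2\times2$ zero-sum games. For larger games, [ADD24, SV26a] obtain the orders $1/\eta$ and $\eta T$. Later work recovers these orders with pure actions [SV26b], and treats noisy scores and decaying steps [SV26c]. In all of these works the optimizer knows $A$, and the strategies for larger games are not shown to attain the optimal leading constant of $G$. Planning in general-sum games is computationally hard [ADR25, SV26b].

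**Unknown games.** Work on bandit matrix games bounds how far a player falls *below* the value, or the pure maximin value, against arbitrary opponents [OLO21, ILM+26, Zha26]. Work on steering learners with unknown payoffs targets the Stackelberg value at the scale of $T$ [BSV23, ZMM25]. In a zero-sum game that value is $V$, so neither line of work guarantees a surplus.

Closest in spirit is [ZMM25], which recovers the payoffs of a mirror-ascent learner from her mixed strategies, given her regularizer and step sizes. Our optimizer does not see mixed strategies. He competes with the best entire trajectory, at a finer scale than the learner's regret.

**Borrowed ideas.** Lemma 3.1 comes from [SV26a]. Lemma 3.4(b) is a version, for each tied set, of the controllability criterion of [ZDD26], and its proof uses the standard geometry of nondegenerate games [vS02]. Choosing the best plausible model is the usual optimism principle [JOA10]. The corrections in Step 3 are Pigou–Dalton transfers, measured by Gini's mean difference. Theorem 4.2 uses the method of moments in the manner of Prony, and Theorem 4.3 uses moment matching.

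## C Details Omitted from Section 3

**Proof of Lemma 3.1.** By the definitions,
$$F(z_{t+1})-F(z_t)=D_t-\eta\,x_t^\top A(y_t-y^\star).\tag{3}$$
Summing over $t$ gives (1).

The functions $y(s)=Q(z+sa_i)$ and $\lambda(z+sa_i)$ are Lipschitz (see the next proof), hence differentiable almost everywhere. At such a point, $\dot y_j=0$ if $y_j=0$, and $\dot y_j=w(y_j)(A_{ij}+\dot\lambda)$ otherwise. Since $\sum_j\dot y_j=0$, the number $-\dot\lambda$ is the minimizer in the definition of $\sigma_i$. Therefore $\langle a_i,\dot y\rangle=\sigma_i(y)$.

As $\nabla h^*=Q$, Taylor's formula gives equality in (2) for pure $x_t$. The mixed case follows because $D_t$ is convex in $x_t$. ∎

**Proof of Lemma 3.2.** (a) Monotonicity of $\phi$ gives $|\lambda(z)-\lambda(z')|\le\|z-z'\|$, and $\phi$ is $L$-Lipschitz.

(b) Comparing $Q(z)$ with the vertex of a largest coordinate gives $\sum_jQ(z)_j(\max z-z_j)\le H$. This proves the first claim. For the second, the coordinates where $z,z'$ differ contribute at most $2H/R$ to the distance. On the other coordinates, all differences $Q(z)_j-Q(z')_j$ have the sign of $\lambda(z)-\lambda(z')$, and their sum has absolute value at most $H/R$.

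(c) Put $\mu=\lambda(z)-\lambda(z')$. Then $(z-z')_j+\mu\ge s/L$ and $(z-z')_l+\mu\le-s/L$. Subtract. ∎

**Proof of Lemma 3.3.** Let $p=Q(z)$, $p'=Q((1-\gamma)z)$ and $y'=Q(z')$. The function $h$ is $1/L$-strongly convex in $\ell_2$. Multiply the optimality inequality for $p$ by $1-\gamma$ and add the one for $p'$. This gives
$$\frac{1-\gamma}{2L}\|p-p'\|_2^2\le\gamma\big(h(p)-h(p')\big)\le\gamma H.$$
Hence $\|y-y'\|=O(\sqrt\gamma)$, uniformly in $z$.

The minimizer defining $\sigma_i$ lies in $[-1,1]$. It therefore suffices to show that, uniformly as $\gamma\to0$,
$$w(y_j)\mathbf 1\{y_j>0\}\ge w(y'_j)\mathbf 1\{y'_j>0\}-o(1).$$
If $w(0)=0$, this follows from uniform continuity of $w$.

Otherwise $w\ge w_0>0$ on $[0,1]$, and we must also show that $y'_j>0$ implies $y_j>0$. In this case $\theta'(0^+)$ is finite. Adding a linear term to $\theta$, we may assume that $\theta'(0^+)=0$.

Put $u=z+\lambda(z)\mathbf 1$. Some $u_j$ is at least $\theta'(1/m)>0$, and $\phi$ has slope at least $w_0$ on $(0,\infty)$. Thus
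$$\sum_j\phi((1-\gamma)u_j)\le1-\gamma w_0\theta'(1/m).$$
It follows that $p'_j=\phi((1-\gamma)u_j+\mu)$ with $\mu\ge c_1\gamma$, where $c_1=w_0\theta'(1/m)/(mL)$.

If $y'_j>0$, then $z'_j+\lambda(z')>0$, so $u_j>-2c_0\gamma$. Hence $y_j\ge w_0(c_1-2c_0)\gamma-c_0\gamma$, which is positive for small enough $c_0$. ∎

**Uniqueness of the equilibrium.** At any equilibrium, each player's support consists of best responses to the other's strategy. Nondegeneracy then forces the two supports to have equal size and to equal the best-response sets.

Optimal strategies are interchangeable, so all optimal strategies of one player have the same support and the same best responses. Thus the same inequalities are tight throughout that player's optimal polytope, which must be a single point.

**Proof of Lemma 3.4.** (a) If $J$ is not tied, then $\max_{j\in J}(A^\top x)_j-\min_l(A^\top x)_l$ is positive on the compact set $\Delta(I)$. Take $\rho$ below the minimum of each of these finitely many functions.

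(b) It suffices to treat $J=\operatorname{br}(x)$, where $x\in\Delta(I)$ has support $U$. We claim that $v\mapsto(A^\top v)_J$ maps $\mathbb R^U$ onto $\mathbb R^J/\mathbb R\mathbf 1$.

If not, its kernel has dimension at least $|U|-|J|+2$. The polytope $\{x'\in\Delta(U):J\subseteq\operatorname{br}(x')\}$ contains a neighborhood of $x$ in the intersection of this kernel with $\{\sum_ix'_i=1\}$. So it has dimension $d\ge|U|-|J|+1$. At a vertex $x'$, at least $d$ further inequalities are tight. Each of them removes a row from the support or adds a best response. Hence $|\operatorname{br}(x')|>|\operatorname{supp}x'|$, contradicting nondegeneracy.

The vector $x$ is positive on $U$ and lies in the kernel. Adding a multiple of it makes any preimage nonnegative, which proves the first assertion for $B=A$. For nearby $B$, the same $v$ leaves a residual of norm at most $\rho C\|g\|\le\|g\|/2$, once $\rho$ is small. Iterate on the residual and sum the geometric series.

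For the second assertion, take $g=\operatorname{sign}(y-y')$. Since $y-y'$ sums to zero, $\|y-y'\|_1=\langle v,B(y-y')\rangle$.

(c) The first two bounds hold because the supports equal the best-response sets. The two displayed functions are nonnegative, convex and piecewise linear, so it suffices to show that each has a unique zero.

For the first function this is uniqueness of $x^\star$. For the second, suppose that $\max_{i\in I}(Ay)_i\le V$. Averaging with $x^\star$ forces $y\in\Delta(K)$ and $(Ay)_I=V\mathbf 1$. Then $y=y^\star$ by (b). ∎

**Proof of Lemma 3.5.** By convexity of $h^*$ and Lemma 3.2(a),
$$D_t/\eta\le\langle A^\top x_t,y_t-y_{t+1}\rangle\le\langle a_i,y_t-y_{t+1}\rangle+C\eta(1-x_{t,i}).$$
The first term telescopes to at most $2$. Now apply (1) with $V-x_t^\top Ay^\star\ge\rho(1-x_{t,i})$. ∎

## D Details Omitted from Section 4.1

**Scales.** All statements concern large $T$. Put
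$$\delta=\frac1{\log T},\qquad\gamma=\frac1{\log\log\log T},\qquad\kappa=\eta\lfloor\gamma^3/\eta\rfloor,\qquad R=\kappa^{-3},\qquad\Lambda=\eta T.$$
A quantity is *negligible* if it is at most $(\log T)^{-c}$ for some $c>0$. We write $\nu$ for such quantities. Examples are $\sqrt\delta$, $\eta\log^5T$ and $1/\Lambda$. For fixed $C,C'>1$,
$$C^{\gamma^{-C'}}=(\log T)^{o(1)}.\tag{4}$$
So a negligible quantity remains negligible after multiplication by (4), and it is smaller than every fixed power of $\gamma$.

**Primitives.** A stretch of $N$ rounds has *duration* $\eta N$. It moves the score by at most its duration. To *execute* $v\in\mathbb R_+^I$ is to play each row $i\in I$ for $\lfloor v_i/\eta\rfloor$ rounds. This changes the score by $-A^\top v+O(\eta)$.

A *window* consists of $\lceil\log^4T\rceil$ consecutive rounds. By Azuma's inequality and a union bound, the following holds with probability $1-T^{-\omega(1)}$. In every window, the averages of $r_t-x_t^\top Ay_t$ and of each $\mathbf 1\{j_t=j\}-y_{t,j}$ have absolute value at most $\delta$. We work on this event.

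To *probe* is to play each row of $I$ for one window and record the vector $p$ of average payoffs. Then $\|p-(Ay)_I\|\le2\delta$, where $y$ is the learner's strategy at any time during the probe.

If an instruction below is ever infeasible, the optimizer plays row 1 thereafter. The analysis shows that this does not happen on our high-probability events.

**Definition D.1.** The optimizer is *calibrated* if he knows $\eta$ and the following conditions hold.

- **(C1)** He has $\hat A\in[-1,1]^{n\times m}$ with $\|\hat A-A\|\le\delta$.
- **(C2)** He has $\hat Q:\mathbb R^m\to\Delta^m$ with $\|\hat Q(\zeta)-Q(\zeta)\|_1\le\kappa^2$ whenever at most $k$ coordinates of $\zeta$ lie within $R$ of its maximum.
- **(C3)** Play so far has duration at most $\nu\Lambda$, and it includes $o(1/\eta)$ rounds on rows outside $I$.

Let $\hat x$ be a max-min strategy of $\hat A$. Under (C1), Lemma 3.4(c) gives $\|\hat x-x^\star\|_1\le2\delta/\rho$. The optimizer can therefore recover both supports:
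$$I=\{i:\hat x_i>\sqrt\delta\},\qquad K=\{j:(\hat A^\top\hat x)_j<\min_l(\hat A^\top\hat x)_l+\sqrt\delta\}.$$

### Step 1: Calibration with action feedback

*The matrix.* Play each row for $\lceil\log^5T\rceil$ rounds. The score stays $o(1)$, so every column has probability at least $1/(2m)$ throughout. With probability $1-T^{-\omega(1)}$, each entry is sampled at least $\log^5T/(4m)$ times, and the empirical means satisfy (C1) by Hoeffding's inequality. From now on only rows in $I$ are played.

*The time scale.* Play one fixed row of $I$, window after window, until some column has empirical frequency at least $3/4$ in a window. Let $N$ be the number of rounds used.

Since $Q(0)$ is uniform, Lemma 3.2(a) gives $\eta N\ge c$. The row has a unique best response by nondegeneracy, so Lemma 3.2(b) gives $\eta N\le C$.

The pairs $(\theta,\eta)$ and $(\theta/(\eta N),1/N)$ define the same learner. From now on we use the second pair, whose step size is known, and define $\kappa,R,\Lambda$ from it. This leaves $F_0/\eta$ and $G$ unchanged, and changes $\eta$ by a bounded factor. Because $\eta N\in[c,C]$, the constants and the modulus $\omega$ of Section 3 can be chosen uniformly.

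*The choice map.* Let $\Gamma$ be the set of $g\in(\kappa^3\mathbb Z\cap[-R,0])^K$ with maximum $0$. It has $\gamma^{-O(1)}$ elements. The optimizer maintains the estimated score $\hat z=-\eta\hat A^\top\sum_tx_t$, summed over the rounds played so far.

For each $g\in\Gamma$ in turn, he executes a vector $v\in\mathbb R^I_+$ of least $\ell_1$ norm with the following property. Up to an additive constant, $\hat z-\hat A^\top v$ equals $g$ on $K$ and is at most $-R$ off $K$. He then plays one window and stores the empirical distribution of the learner's actions.

Such a $v$ exists with $\|v\|_1\le C(\|\hat z\|+R)$. Indeed, take $v=sx^\star+v'$. The first term lowers the coordinates off $K$, relative to those on $K$, by at least $(\rho-2\delta)s$. It changes differences within $K$ by at most $2\delta s$. By Lemma 3.4(b), some $v'$ of norm $O(\|\hat z\|+R+\delta s)$ then sets the coordinates on $K$. It suffices to take $s$ to be a large constant times $\|\hat z\|+R$.

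If $\tau$ is the duration elapsed so far, then $\|\hat z\|\le\tau$. So each grid point multiplies $\tau+R$ by at most a constant. By (4), the total duration is $(\log T)^{o(1)}$, which gives (C3). It also shows that $\|z-\hat z\|\le\delta\tau$ is negligible throughout. By Lemma 3.2(a,b), the vector stored for $g$ is within $O(\kappa^3)$ of $Q(g^\circ)$, where $g^\circ$ extends $g$ by $-R$ off $K$.

To define $\hat Q(\zeta)$, permute the coordinates so that the $k$ largest lie in $K$, and subtract the maximum. Raise all coordinates below $-R$ to $-R$, and round those on $K$ up to the grid. Return the stored vector with the permutation undone.

The map $Q$ commutes with permutations and ignores constant shifts. Under the hypothesis of (C2), Lemma 3.2(a,b) therefore bounds the error by $O(\kappa^3)\le\kappa^2$. The optimizer is now calibrated.

**The remaining steps use only calibration and payoff feedback.**

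### Step 2: An optimistic plan

Define
$$f_i(\zeta)=\frac{\langle a_i,Q(\zeta+\kappa a_i)-Q(\zeta)\rangle}{\kappa}=\frac1\kappa\int_0^\kappa\sigma_i(Q(\zeta+ra_i))\,dr .$$
Let $\hat f_i$ be the same difference quotient formed from $\hat A$ and $\hat Q$. Put $M=\lfloor\Lambda/\kappa\rfloor$ and $s_0=\lceil\gamma M\rceil$.

A *plan* consists of $B\in[-1,1]^{n\times m}$ and $u_0,\dots,u_{M-1}\in\Delta^n$ such that
$$\|B-\hat A\|\le\delta,\qquad\Big\|\frac1M\sum_su_s-\hat x\Big\|_1\le\sqrt\delta .$$
Its *scores* are $\zeta_s=-\kappa B^\top\sum_{r<s}u_r$, and its *value* is
$$\frac\kappa2\sum_{s=s_0}^{M-1}\big\langle u_s,\hat f((1-\gamma)\zeta_s)\big\rangle .$$
The optimizer selects a plan whose value $W$ is within $1$ of the supremum.

Every plan has $\|B-A\|\le2\delta$, and its average is within $2\sqrt\delta$ of $x^\star$. In particular,
$$\kappa\sum_s\sum_{i\notin I}u_{s,i}\le2\sqrt\delta\,\Lambda.\tag{5}$$

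**Claim D.2.** *For every plan and every $s\ge s_0$, the set $J_s=\{j:\zeta_{s,j}\ge\max\zeta_s-5\gamma^2\Lambda\}$ is tied.*

*Proof.* Write the restriction of $\kappa\sum_{r<s}u_r$ to $I$ as $\tau x$, with $x\in\Delta(I)$. By (5), $\tau\ge\gamma\Lambda/2$ and $\zeta_s=-\tau A^\top x+O(\sqrt\delta\Lambda)$. So every column of $J_s$ is within $10\gamma+\nu\le\rho$ of optimal against $x$. Apply Lemma 3.4(a). ∎

Thus $|J_s|\le k$. Since $\gamma^2\Lambda/R\to\infty$, condition (C2) applies within distance $1$ of $b\zeta_s$ for every $b\in[1/2,1]$. With (C1), this gives
$$\|\hat f((1-\gamma)\zeta_s)-f((1-\gamma)\zeta_s)\|=O(\kappa)\qquad(s\ge s_0).\tag{6}$$

**Lemma D.3.** *We have $S^\star\le F_0/\eta+W+o(\Lambda)$. If $k\ge2$, then $W\ge c\Lambda$.*

*Proof.* Consider an optimal clairvoyant sequence, with average $\bar x$. By (2), $G\le C\Lambda$. Its total reward satisfies
$$TV\le\frac{h^*(0)-h^*(z_T)}\eta+G\le\frac H\eta+T\min_j(A^\top\bar x)_j+C\Lambda .$$
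Lemma 3.4(c) gives $\|\bar x-x^\star\|_1=O(1/\Lambda+\eta)$.

Let $u_s$ be the average play in the $s$-th block of $\kappa/\eta$ rounds. Then $(A,u)$ is a plan, and $\zeta_s$ is the true score at the start of block $s$.

Every score that appears in (2) during block $s$ is within $\kappa$ of $\zeta_s$. Apply Lemma 3.3 with $z=\zeta_s$ and $y=Q((1-\gamma)\zeta_s+ra_i)$, and average over $r\in[0,\kappa]$. This bounds $\sigma_i$ in (2) by $f_i((1-\gamma)\zeta_s)+\omega(\gamma)$.

By (6), the blocks $s\ge s_0$ therefore contribute to $G$ at most the value of this plan plus $o(\Lambda)$. The other rounds contribute $O(\gamma\Lambda+\kappa)$. Hence $G\le W+o(\Lambda)$, and (1) gives the first claim.

For the second claim, use the plan $B=A$, $u_s=x^\star$. At all points defining $f_i((1-\gamma)\zeta_s)$ with $s\ge s_0$, the response is within $o(1)$ of the uniform distribution on $K$. If $k\ge2$, some row $i\in I$ is nonconstant on $K$, by Lemma 3.4(b). For that row $f_i\ge c$, and all other $f_{i'}$ are nonnegative. Now use (6). ∎

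### Step 3: Tracking

Put $b=(1-\gamma)^2$. The optimizer will follow the shrunken scores $b\zeta_s$ of his selected plan. He first executes $b\kappa\sum_{r<s_0}(u_r)_I$.

He divides the steps $s_0,\dots,M-1$ into at most $2/\gamma^2$ *epochs*, each of at most $\gamma^2M$ consecutive steps. Throughout an epoch beginning at step $s'$, he uses the tied set $J=J_{s'}$.

> **Tracking rule at step $s$.**
>
> 1. Probe. Let $\tilde y$ minimize $\|(\hat Ay)_I-p\|$ over $y\in\Delta(J)$, and put $d=\tilde y-\hat Q(b\zeta_s)$.
> 2. *Advance.* If $\|d\|\le\gamma^2$, execute $b\kappa(u_s)_I$ and move to step $s+1$.
> 3. *Correct.* Otherwise take $j\in\arg\max d$ and $l\in\arg\min d$. Execute a vector $v\in\mathbb R_+^I$ of least $\ell_1$ norm with $(\hat A^\top v)_J\in\kappa(e_j-e_l)+\mathbb R\mathbf 1$, and repeat step $s$.

**Lemma D.4.** *Tracking ends by round $(1-\gamma)T$. It contributes at least $W-o(\Lambda)$ to $G$, and it ends at a score $z$ with $F(z)\le\nu\Lambda$.*

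*Proof.* Let $\varepsilon=z-b\zeta_s$, where $z$ is the current score and $s$ is the current step. By (C3) and (5), we have $\|\varepsilon\|\le\nu\Lambda$ when step $s_0$ begins. We analyze the rule for as long as
$$\|\varepsilon\|\le\gamma^2\Lambda/2,\tag{7}$$
and we will see that (7) never fails.

*The test is accurate.* During an epoch, $\zeta_s$ moves by at most $\gamma^2\Lambda$. Columns outside $J$ therefore lie at least $2\gamma^2\Lambda$ below the maximum of $b\zeta_s$. By (7), they lie at least $\gamma^2\Lambda$ below the maximum of $z$. Their mass under both $Q(b\zeta_s)$ and $Q(z)$ is negligible, by Lemma 3.2(b).

Hence $Q(z)$, renormalized on $J$, has negligible residual in item 1. So does the minimizer $\tilde y$. Lemma 3.4(b) gives $\|\tilde y-Q(z)\|_1\le\nu$, and (C2) then gives
$$\|d-(Q(z)-Q(b\zeta_s))\|_1\le2\kappa^2.\tag{8}$$

*Each correction makes progress.* Consider the potential
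$$P=\sum_{\{j,j'\}\subseteq J}|\varepsilon_j-\varepsilon_{j'}|.$$
At a correction, $d$ sums to zero and $\|d\|>\gamma^2$. Thus $d_j\ge\gamma^2/m$ and $d_l\le-\gamma^2/m$. By (8), both $j$ and $l$ lie in $J$, and Lemma 3.2(c) gives
$$\varepsilon_j-\varepsilon_l\ge\frac{\gamma^2}{mL}\ge2\kappa .$$
By Lemma 3.4(b), the vector $v$ exists and $\|v\|_1\le C\kappa$.

Up to a common shift and an error $O(\delta\kappa+\eta)$, its effect on $\varepsilon_J$ is to lower $\varepsilon_j$ by $\kappa$ and raise $\varepsilon_l$ by $\kappa$. This transfer lowers $|\varepsilon_j-\varepsilon_l|$ by $2\kappa$. By convexity, it does not increase $|\varepsilon_j-\varepsilon_{j'}|+|\varepsilon_l-\varepsilon_{j'}|$ for any other $j'$. Therefore a correction, together with its probe, lowers $P$ by at least $\kappa$ and moves $\varepsilon$ by at most $C\kappa$.

*Advances create little error.* An advance, together with its probe, moves $\varepsilon$ by at most
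$$2\delta\kappa+\kappa\sum_{i\notin I}u_{s,i}+O(\eta\log^4T).$$
By (5), these amounts sum to at most $\nu\Lambda$ over all steps. Fix one negligible $\nu$ that covers both this bound and the initial error.

*Induction over epochs.* Suppose that an epoch begins with $\|\varepsilon\|\le E$, where $E\ge\nu\Lambda$. The potential starts at $O(E)$, advances raise it by $O(E)$ in total, and it is never negative. So the epoch contains $O(E/\kappa)$ corrections. They have total duration $O(E)$, and $\|\varepsilon\|\le CE$ throughout the epoch.

Over all epochs, both $\|\varepsilon\|$ and the total duration of corrections are therefore $O(C^{2/\gamma^2}\nu\Lambda)$. By (4), this is a negligible multiple of $\Lambda$. Since $\varepsilon$ moves by $O(\kappa)$ between tests, (7) cannot fail at a first test. The elapsed duration at the end is at most $(b+\nu')\Lambda\le(1-\gamma)\Lambda$, where $\nu'$ is negligible.

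*The gain.* By (8), throughout the advance at step $s$ the learner stays within $\gamma^2+O(\kappa)\le c_0\gamma$ of $Q(b\zeta_s)$. This includes the intermediate scores in (2).

Apply Lemma 3.3 with $z=(1-\gamma)\zeta_s$ and $z'=z+ra_i$, and average over $r\in[0,\kappa]$. By the equality case of (2), each play of row $i$ during this advance contributes at least
$$\frac\eta2\big(f_i((1-\gamma)\zeta_s)-\omega(\gamma)\big)$$
to $G$. For $i\in I$ there are $\lfloor b\kappa u_{s,i}/\eta\rfloor$ such plays. Sum over $i$ and $s$, using (5), (6), the boundedness of $f$, and $b\to1$. The total is at least $W-o(\Lambda)$. All other rounds contribute nonnegatively.

*The final score.* At the end, $z=-b\Lambda A^\top x^\star+O(\nu'\Lambda)$ for a negligible $\nu'$. The main term has maximum $-b\Lambda V$, which is also its inner product with $y^\star$. So $F(z)\le H+\max z-\langle y^\star,z\rangle$ is a negligible multiple of $\Lambda$. ∎

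### Step 4: Landing

Until the horizon, the optimizer repeats the following iteration. He probes, and then plays a row with the largest entry of $p$ for $\kappa/\eta$ rounds.

**Lemma D.5.** *We have $F(z_T)=o(1)$.*

*Proof.* Let $y=Q(z)$ be the learner's strategy at the start of an iteration. During the iteration, both her strategy and $F$ move by $O(\kappa)$. By (2), (3) and Lemma 3.4(c), a complete iteration changes $F$ by at most
$$-\kappa\rho\|y-y^\star\|_1+C_1\kappa^2$$
for a constant $C_1>0$. Call the iteration *close* if $\|y-y^\star\|_1\le2C_1\kappa/\rho$. Every other complete iteration lowers $F$ by at least $C_1\kappa^2$.

At the start of a close iteration,
$$F(z)=h(y^\star)-h(y)+\sum_j(z_j+\lambda(z))(y_j-y^\star_j).$$
For $j\in K$, the factor $z_j+\lambda(z)=\theta'(y_j)$ is bounded, because $y_j\ge y_j^\star/2$. For $j\notin K$, the summand is at most $|\theta'(1)|y_j$. Continuity of $h$ gives $F(z)=o(1)$.

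By Lemma D.4, there are $\Omega(\gamma\Lambda/\kappa)$ complete iterations, and $F$ starts at $\nu\Lambda=o(\gamma\kappa\Lambda)$. Since $F\ge0$, some iteration is close. From the start of the last close iteration onward, $F$ can rise only during that iteration and a final incomplete one. Each adds $O(\kappa)$. ∎

### Step 5: Summation

A round on a row in $I$ contributes zero to the last sum in (1). By (C3), all other rounds contribute $o(1/\eta)$ in total. Lemmas D.4 and D.5, together with $G\ge0$, give
$$S\ge\frac{F_0-o(1)}\eta+\max\{0,\,W-o(\Lambda)\}.\tag{9}$$
Comparing with Lemma D.3 proves the additive bound of Theorem 4.1.

For the multiplicative bound, first let $k=1$. Then $F_0>0$, and Lemma 3.5 gives $S^\star\le F_0/\eta+2$. So (9) suffices.

Now let $k\ge2$. By (9) and Lemma D.3,
$$S^\star\ge(F_0-o(1))/\eta+(c-o(1))\Lambda .$$
If $F_0>0$ or $\eta=\Omega(T^{-1/2})$, this is $\Omega(1/\eta+\Lambda)$. The additive bound then implies the multiplicative one.

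All error terms are deterministic on our events, which fail with probability $T^{-\omega(1)}$. Since $|S|\le2T$, the bounds also hold in expectation. This proves Theorem 4.1. ∎

## E Details Omitted from Section 4.2

Here $\eta$ is known and we take $\hat Q=Q$. By Steps 2–5, it suffices to obtain (C1) in $o(1/\eta)$ rounds. We only need it up to a permutation of the columns, because relabeling them changes neither the law of the payoffs nor $S^\star$.

Put $v=-a_1$, and define
$$y(s)=Q(sv),\qquad g_i(s)=\langle a_i,y(s)\rangle .$$
Thus $g_i(s)$ is the mean payoff of row $i$ after row 1 has been played for duration $s$. We have $y_j(s)=\phi(\ell(s)+sv_j)$, where $\ell(0)=\lambda_0$. By the implicit function theorem, $\ell$ and $g_i$ are $C^m$ near $0$.

**Measuring derivatives.** Repeat the following for $p=0,\dots,m-1$. Play each row for $\lceil\eta^{-1/2}\rceil$ rounds and record its average payoff. Then play row 1 for $\lfloor\delta^2/\eta\rfloor$ rounds. Altogether this takes $O(\delta^2/\eta)=o(1/\eta)$ rounds.

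During the $p$-th measurement the score is $p\delta^2v+O(\sqrt\eta)$. By Hoeffding's inequality, with probability $1-T^{-\omega(1)}$ every $g_i(p\delta^2)$ is estimated within $\eta^{1/5}$. Finite differences then estimate $g_i^{(r)}(0)$, for all $r\le m-1$, with error
$$O(\delta^2+\eta^{1/5}\delta^{-2r})=O(\delta^2).$$

**The derivatives determine the matrix.** Let $\pi_r=\sum_jv_j^r$. We claim that for $0\le r\le m-1$,
$$y_j^{(r)}(0)=P_r(v_j).$$
Here $P_r$ is a polynomial of degree $r$ with leading coefficient $\phi^{(r)}(\lambda_0)$, and its other coefficients are known polynomials in $\pi_1,\dots,\pi_r$.

For $r=0$ we have $P_0=\phi(\lambda_0)=1/m$. For $r\ge1$, the chain rule writes $y_j^{(r)}(0)$ as a polynomial in $v_j$ with the stated leading term. Its coefficients are polynomials in $\ell'(0),\dots,\ell^{(r)}(0)$. The last of these appears only in the term $\phi'(\lambda_0)\ell^{(r)}(0)$. By induction, the identity $\sum_jy_j^{(r)}(0)=0$ therefore expresses $\ell^{(r)}(0)$ as a polynomial in $\pi_1,\dots,\pi_r$. This proves the claim.

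For the first row, the claim gives
$$g_1^{(r)}(0)=-\sum_jv_jP_r(v_j)=-\phi^{(r)}(\lambda_0)\,\pi_{r+1}+(\text{a known polynomial in }\pi_1,\dots,\pi_r).$$
All the leading coefficients are nonzero. Solving successively expresses $\pi_1,\dots,\pi_m$ as polynomials in the measured derivatives.

Newton's identities now give the coefficients of $\prod_j(X-v_j)$. Its roots are simple, so they are locally Lipschitz functions of the coefficients. Taking real parts of the estimated roots recovers $v$, up to order, with error $O(\delta^2)$.

For every other row, we solve the linear system
$$g_i^{(r)}(0)=\sum_jA_{ij}P_r(v_j),\qquad r=0,\dots,m-1 .$$
Its matrix is an invertible triangular matrix times a Vandermonde matrix with distinct nodes. So the estimated system has a solution with error $O(\delta^2)$. Clipping all estimates to $[-1,1]$ gives (C1). This proves Theorem 4.2. ∎

## F Details Omitted from Section 4.3

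**The two games.** Choose $v\in(-1/8,1/8)^m$ with distinct entries. For small $\epsilon>0$, let $v'$ list the roots of
$$\prod_j(X-v_j)-\epsilon .$$
These roots are real, distinct and close to those of the original polynomial, and $\max v'>\max v$. Only the constant coefficient has changed. By Newton's identities, $v$ and $v'$ therefore have equal power sums of orders $1,\dots,m-1$.

Choose $\mu\in(\max v,\max v')$. For small $\epsilon$, it is not an entry of either vector. Let $A$ have rows $2(\mu\mathbf 1-v)$ and $\mu\mathbf 1-v$. Define $A'$ in the same way from $v'$.

In each game, the unique best response to every optimizer strategy is the column with the largest entry of $v$, or of $v'$. Each pure column has a unique best row, and there are only two rows. So both games are nondegenerate. Both have pure saddle points and distinct first-row entries, so they are generic. The saddle row is row 1 in $A$ and row 2 in $A'$.

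**The games are initially indistinguishable.** In $A$, the learner plays $Q(s_tv)$, where
$$s_t=\eta\sum_{t'<t}(2x_{t',1}+x_{t',2})\le2\eta t .$$
In $A'$, the same history of plays leads to $Q(s_tv')$.

There is $\bar s>0$ such that, for $0\le s\le\bar s$ and $|\lambda-\lambda_0|\le s$, all the numbers $\lambda+sv_j$ and $\lambda+sv'_j$ lie in the interval where $\phi$ is polynomial. In this range, the two sums
$$\sum_j\phi(\lambda+sv_j)\qquad\text{and}\qquad\sum_jv_j\,\phi(\lambda+sv_j)$$
depend on $v$ only through its power sums of order at most $m-1$.

Both normalizers lie within $s$ of $\lambda_0$. The first sum therefore shows that $\lambda(sv)=\lambda(sv')$. The second then gives $\langle v,Q(sv)\rangle=\langle v',Q(sv')\rangle$.

So during the first $t_1=\lfloor\bar s/(2\eta)\rfloor$ rounds, each row has the same mean payoff in both games after any history. A binary payoff's law is determined by its mean. Hence the optimizer's observations and plays in these rounds have the same law in both games.

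**The loss.** For large $T$ we have $t_1\le T$. One of the two rows has expected total weight at least $t_1/2$ in the first $t_1$ rounds. In the game where it is not the saddle row, Lemma 3.5 gives
$$\mathbb ES\le F_0/\eta+2-\rho t_1/4\le(F_0-c)/\eta .$$
On the other hand, (9) gives $S^\star\ge(F_0-o(1))/\eta$ in both games, and $F_0>0$. This proves Theorem 4.3. ∎
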